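# How Much Label Noise Can a Taylor Loss Remove? A Sharp Statistical Query Threshold for Connected Groups in Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the Taylor series of cross entropy after $t$ terms gives a loss that resists label noise. Its existing theory concerns global minimizers of a non-convex risk, and says neither what training can find nor how to choose $t$. We study both questions for binary linear classifiers on fixed bounded features. The clean labels are separable with a margin, and each is flipped with an unknown, instance-dependent probability. Suppose these probabilities have an upper bound smaller than $1/(t+1)$. We prove that restarted stochastic gradient descent on the order-$t$ loss then learns *every* single-class group that holds a $1/t$ share of the data and satisfies an isoperimetric inequality. Nothing more is assumed about the rest of the distribution. Clean error $\epsilon$ takes time polynomial in the problem parameters and, when these and a hard margin are fixed, only $O(\log^3(1/\epsilon))$ labels. For every $t\ge2$ the threshold is sharp. Above $1/(t+1)$, no polynomial statistical query algorithm succeeds, even when the data consist of just two such groups.

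## 1 Introduction

Large datasets contain wrong labels, and some instances are mislabeled far more often than others. A common remedy is to replace Categorical Cross Entropy (CCE) with a loss that pays less attention to implausible labels.

Feng *et al.* [2020] organized this choice into one family. If the model gives probability $p$ to the observed label, their Taylor Cross Entropy (TCE) of order $t$ is

$$\mathcal L_t(p)=\sum_{i=1}^t\frac{(1-p)^i}{i}.$$

Order one is Mean Absolute Error (MAE) up to scale, and the limit $t\to\infty$ is CCE. Their experiments favor intermediate orders, but their risk bounds are best at $t=1$. Those bounds concern global minimizers under instance-independent noise, so they cannot show what a larger order contributes to training.

This raises the question of what the order controls once computation is taken into account. Our answer starts from the fact that the slope of $\mathcal L_t$ runs from $-t$ to $-1$. A label with frequency below $1/(t+1)$ therefore cannot reverse the direction of the expected gradient. A label with frequency above $1/(t+1)$ makes it profitable to reopen a confident decision against it. Under noise below $1/(t+1)$, the wrong labels are of the first kind, and the correct labels of any group with share $1/t$ are of the second.

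We turn this observation into an algorithm and prove that its threshold cannot be improved. All results concern linear models on fixed features, with clean labels separable by a margin. The contributions are as follows:

- **A guarantee for all large connected groups.** Below noise $1/(t+1)$, training at order $t$ learns all connected groups of share $1/t$ at once, without knowing them (Theorem 3). With a hard margin, the number of labels is polylogarithmic in $1/\epsilon$. A version for $k$ balanced, connected, one-versus-rest separable classes follows.
- **Refinement at every noise bound below $1/2$.** Any classifier can be turned into a linear one with almost no more noisy error that is nearly constant on every connected group (Theorem 2). For two connected classes, beating the constant classifiers is thus enough to reach arbitrarily small clean error.
- **A matching lower bound.** For $t\ge2$ and any noise bound above $1/(t+1)$, Statistical Query (SQ) algorithms need superpolynomial resources, even for two connected classes of masses $1/t$ and $1-1/t$ (Theorem 4). For balanced classes, the threshold is $1/3$ and order two attains it.

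## 2 Related Work

Four lines of work are closest to ours.

**Robust loss functions.** Convex potentials can fail under random noise [Long and Servedio, 2010], which motivates symmetric, generalized and clipped losses [Ghosh *et al.*, 2017; Zhang and Sabuncu, 2018; Menon *et al.*, 2020]. Zhou *et al.* [2021] compare the slopes of a loss with the dominance of the correct label to locate risk minimizers. Our noise condition is of this type.

**Halfspaces with Massart noise.** Instance-dependent flips with probability at most $\eta$ are called Massart noise. For arbitrary distributions, noisy error $\eta+\epsilon$ is efficiently attainable [Diakonikolas *et al.*, 2019; Chen *et al.*, 2020; Chandrasekaran *et al.*, 2024], and Chen *et al.* also distill arbitrary classifiers into halfspaces. These results allow constant clean error, which SQ algorithms cannot avoid in general [Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022]. Our lower bound borrows their hidden-subspace method, due to Diakonikolas *et al.* [2017], and their polynomial features. Their hard classes are made of separate slabs, whereas ours must be connected and have prescribed masses.

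Small clean error is attainable for homogeneous halfspaces under marginals such as isotropic log-concave ones [Awasthi *et al.*, 2015; Diakonikolas *et al.*, 2020]. The latter work analyzes gradient descent on a sigmoid loss. General halfspaces under the Gaussian take time $d^{O(\log(1/q))}\mathrm{poly}(1/\epsilon)$ at constant $\eta<1/2$, where $q$ is the smaller class mass [Diakonikolas *et al.*, 2022].

**Cluster assumptions.** Talwar [2020] and Adhikari and Zeng [2026] obtain small clean error for log-concave mixtures under adversarial noise. Their noise is harsher than ours, but their components must be narrow compared with the margin. Wei *et al.* [2021] use expansion of classes to analyze global minimizers of self-training objectives. Our groups may be wide and may touch the decision boundary.

**Updating on disagreement.** Asking for labels only when a committee disagrees goes back to Seung *et al.* [1992]. Malach and Shalev-Shwartz [2017] and Yu *et al.* [2019] use disagreement against label noise. The former bound the number of perceptron updates and show that the final classifier can still be poor. Lemma 2 uses a perceptron potential in a similar way. Mussmann and Liang [2018] interpret uncertainty sampling as stochastic gradient descent. Tajwar *et al.* [2026] relate the same truncated logarithm to finitely many model samples in reinforcement learning.

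## 3 Taylor Cross Entropy for Learning Connected Groups

We fix the setting, describe the training procedure, and then analyze it.

### 3.1 Preliminaries

An instance $x\sim P$ has features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|\le1$, and a clean label $y(x)\in\{\pm1\}$. The features may come from a kernel or a frozen network, and our sample bounds do not depend on $d$. Write

$$g_w(x)=\langle w,\phi(x)\rangle,\qquad \sigma(z)=\frac1{1+e^{-z}},\qquad P[F]=\mathbb E_{x\sim P}F(x).$$

We assume that for some unit vector $w^*$ and some $\gamma,\epsilon\in(0,1]$,

$$m(x):=y(x)g_{w^*}(x)\ge0,\qquad P(m<\gamma)\le\epsilon. \tag{M}$$

A *hard margin* means $m\ge\gamma$ almost surely, and then $\epsilon$ is arbitrary. If the classes touch and $m$ has a bounded density, (M) holds with $\gamma$ proportional to $\epsilon$.

For real $t\ge1$, define $\mathcal L_t$ by linear interpolation between integer orders. We allow each label $c$ its own order $t_c\ge1$ and put $t=\max(t_+,t_-)$. The observed label $\tilde y$ equals $-y(x)$ with probability $\eta(x)$, independently across examples. For some $\beta\in(0,1]$, we assume

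$$(1+t_{-y(x)})\,\eta(x)\le1-\beta. \tag{N}$$

With equal orders, this reads $\eta(x)\le(1-\beta)/(t+1)$. The learner knows $\gamma,\epsilon,\beta$ and draws fresh examples. We put $\hat\epsilon=\epsilon\log(e/\epsilon)$ and $\mathrm{sign}(0)=+1$. Every $\mathrm{poly}(\cdot)$ is a fixed universal polynomial.

**Definition 1.** A *group of share $q$* is a probability distribution $Q$ with $qQ\le P$ on which $y$ is constant. It is *$K$-connected* if, for all $w$,

$$\inf_{a\in\mathbb R}\mathbb E_Q|\sigma(g_w)-a|\le K\|w\|\,\mathbb E_Q[m\,\sigma'(g_w)]. \tag{1}$$

In words, a hyperplane cannot split a connected group without passing through some of its mass. Groups may overlap and need not cover the data. A group of share $q$ is also a group of any smaller share.

**Lemma 1.** *A group $Q$ is $K$-connected in each of the following cases.*

1. *$\inf_a\mathbb E_Q|F-a|\le C\,\mathbb E_Q\|\nabla F\|$ for all smooth $F$, and $\phi$ is smooth with $\|\nabla\phi\|\le L$ and $m\ge\gamma$ on the support of $Q$. Then $K=CL/\gamma$.*
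2. *$\phi(x)$ has a log-concave law under $Q$, and $\bar m=\mathbb E_Qm>0$. Then $K=44/\bar m$.*

*Proof.* 1) Take $F=\sigma(g_w)$ and apply the chain rule.

2) Let $X=(Z,M)=(g_w,m)$, and assume $Z$ is not constant. Then $X$ has a log-concave density $\rho$ on an affine space of dimension $j\le2$. Such a density satisfies $\sup\rho\le e^j\rho(\mathbb EX)$ [Fradelizi, 1997]. Hence $\rho((1-s)v+s\mathbb EX)\ge\rho(v)/e$ for $0\le s\le1/2$.

It follows that $(Z_s,M_s)=(1-s)X+s\mathbb EX$ has density at most $4e\rho$. Since $M_s\ge s\bar m$,

$$\mathbb E\sigma'(Z_s)\le4e\,\mathbb E[\sigma'(Z)\mathbf 1\{M\ge s\bar m\}].$$

Put $I=\|w\|\mathbb E[M\sigma'(Z)]/\bar m$. As $|Z-\mathbb EZ|\le2\|w\|$, integration over $s$ gives $\mathbb E|\sigma(Z)-\sigma(Z_{1/2})|\le8eI$.

The variable $Z_{1/2}$ has a unimodal density on an interval of length at most $\|w\|$. Let $z_0$ be its mode. The mass beyond any point $z$, on the side away from $z_0$, is at most $\|w\|$ times the density at $z$. Therefore

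$$\mathbb E|\sigma(Z_{1/2})-\sigma(z_0)|\le\|w\|\,\mathbb E\sigma'(Z_{1/2})\le8eI.$$

Adding the two bounds proves the claim, since $16e<44$. □

For example, suppose the features follow a mixture of log-concave laws with arbitrary means and covariances. The true halfspace cuts each component into at most two log-concave pieces, and Lemma 1 applies to each piece.

### 3.2 Training by Committee

Given a fixed offset function $b$, the model has logit $f=b+g_w$ and noisy risk

$$R_b(w)=\mathbb E\,\mathcal L_{t_{\tilde y}}\big(\sigma(\tilde yf(x))\big).$$

A *vote* at $x$ is an independent sign that equals $+1$ with probability $\sigma(f(x))$.

**Committee step.** Draw $x$ and one vote, and let $c$ be the label opposite to that vote. Draw $t_c$ more votes, rounding $t_c$ at random so as to preserve its mean. If none equals $c$, do nothing. Otherwise read $\tilde y$, and add $\mu c\,\phi(x)$ to $w$ if $\tilde y=c$.

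**Theorem 1.** *For an order $s\ge1$, let $\psi_s(z)=-\frac{d}{dz}\mathcal L_s(\sigma(z))$.*

1. *$\mathcal L_s'(0)=-s$, $\mathcal L_s'(1)=-1$ and $0\le\mathcal L_s''\le s^2$.*
2. *$\sigma'(z)\le\psi_s(z)\le\min\{s\sigma'(z),\sigma(-z)\}$ and $|\psi_s'|\le1$.*
3. *The committee step has mean $-\mu\nabla R_b(w)$. Given $x$, it reads the label with probability at most $2t\sigma'(f(x))$.*

*Proof.* For integer $s$ we have $-\mathcal L_s'(p)=\sum_{i=0}^{s-1}(1-p)^i$. This gives 1), where interpolation yields $\mathcal L_s''\le\binom{\lceil s\rceil}{2}\le s^2$ for real $s$. For integer $s$ and $p=\sigma(z)$,

$$\psi_s=(1-p)\big(1-(1-p)^s\big),\qquad \psi_s'=p(1-p)\big((s+1)(1-p)^s-1\big).$$

Since $(s+1)p(1-p)^s\le1$, this gives 2), which extends to real orders by averaging.

The first formula is the probability that one vote misses a label of probability $p$ and at least one of $s$ further votes hits it. Given $(x,\tilde y)$, an update thus occurs with probability $\psi_{t_{\tilde y}}(\tilde yf)$. The label is read with probability $\psi_{t_+}(f)+\psi_{t_-}(-f)$. This proves 3). □

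**Pass.** Given $|b|\le B$ and $\nu\in(0,1]$, set

$$\Lambda=B+1+\log\frac1\epsilon,\quad A=\frac{2\Lambda}\gamma,\quad \mu=\frac{\beta\nu^2}{32tA^2},\quad T=\Big\lceil\frac{A^2}{\mu\Lambda\epsilon}\Big\rceil.$$

A pass takes $T$ committee steps from $w_0=0$. It returns $\bar w$ chosen uniformly from $w_0,\dots,w_{T-1}$.

**Refinement.** The inputs are a classifier $h$, numbers $0<\Delta\le\lambda_+,\lambda_-\le1/2$, and a failure probability $\zeta$. Soften $h$ into the offset

$$b(x)=c\log\frac{1-\lambda_c}{\lambda_c}\qquad\text{where }c=h(x).$$

Run a pass with $B=\log(1/\Delta)$ and $\nu=\zeta\Delta/5$, and return $h'=\mathrm{sign}(g_{\bar w})$. The offset is discarded, so errors of the old classifier do not accumulate over restarts.

To decide when to restart, define the risk of a hard classifier and its two *deficits*:

$$\mathcal R(h)=\mathbb E\big[\mathcal L_{t_{\tilde y}}(0)\mathbf 1\{h\ne\tilde y\}\big]\in[0,t],$$

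$$d_c(h)=t_{-c}\Pr(h=c,\tilde y=-c)-\Pr(h=c,\tilde y=c).$$

**Restarted training.** Given $\delta,\zeta\in(0,1)$, put $\Delta=\delta^2/(64t^2)$ and $N=\lceil t/\Delta\rceil$. Start from $h\equiv+1$, repeat the following at most $N$ times, and output the last $h$.

1. Estimate both deficits within $\delta/4$ from fresh labeled examples. Stop if both estimates are at most $3\delta/4$.
2. Otherwise choose $c$ whose estimate exceeds $3\delta/4$. Refine $h$ with $\lambda_c=\delta/(2t^2)$ and $\lambda_{-c}=\Delta$.

Each execution of either step is allowed failure probability $\zeta/(2N)$.

### 3.3 Theoretical Analysis

We first show that a pass moves its boundary away from the data while its weights stay small. This needs no connectivity.

**Lemma 2.** *Under (M) and (N), a pass reads at most $8tT\epsilon/\beta$ labels in expectation, and*

$$\mathbb E\|\bar w\|\le4A,\qquad \mathbb E\big(R_b(\bar w)-R_b(0)\big)_+\le\nu,$$

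$$\mathbb E\,P[\sigma'(g_{\bar w})]\le\frac{4e^B\epsilon}\beta,\qquad \mathbb E\,P[m\,\sigma'(g_{\bar w})]\le\frac{5e^B\Lambda\epsilon}{\beta A}.$$

*Proof.* Let $u_i=w_{i+1}-w_i$ and $z=y(b+g_{w_i})$. Given $w_i$ and $x$, the mean of $u_i$ is $\mu yD_i\phi$, where

$$D_i=(1-\eta)\psi_{t_y}(z)-\eta\,\psi_{t_{-y}}(-z).$$

Theorem 1 and (N) give

$$\beta\sigma'(z)\le D_i\le\min(1,e^{-z}),\qquad \mathbb E[\|u_i\|^2\mid w_i,x]\le\mu^2tD_i/\beta. \tag{2}$$

Let $\Phi_i=\|w_i-Aw^*\|^2$. Since $yg_{w_i}\le z+B$ and $\mu t/\beta\le1$,

$$\mathbb E[\Phi_{i+1}-\Phi_i\mid w_i]\le2\mu P\big[D_i(z+B+1-Am)\big].$$

By (2), $D_i\,(z-\log(1/\epsilon))\le\epsilon$. By the choice of $A$, $\Lambda D_i\le AmD_i/2+\Lambda\mathbf 1\{m<\gamma\}$. Hence

$$\mathbb E[\Phi_{i+1}-\Phi_i\mid w_i]\le4\mu\Lambda\epsilon-\mu AP[mD_i].$$

Now $\Phi_0=A^2\le\mu\Lambda\epsilon T\le2A^2$. Summation gives $\mathbb E\Phi_i\le9A^2$, so $\mathbb E\|w_i\|\le4A$. It also gives

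$$\frac1T\sum_{i<T}\mathbb EP[mD_i]\le\frac{5\Lambda\epsilon}A,\qquad \frac1T\sum_{i<T}\mathbb EP[D_i]\le4\epsilon, \tag{3}$$

where the second bound uses $P[D_i]\le\epsilon+P[mD_i]/\gamma$.

As $|(\log\sigma')'|\le1$, we have $\sigma'(g_{w_i})\le e^B\sigma'(z)\le e^BD_i/\beta$. The two bounds involving $\sigma'$ follow from (3). So does the label count, by Theorem 1.

Finally, $\|\nabla R_b\|\le1$ and $\nabla R_b$ is 1-Lipschitz. Thus

$$R_b(w_{i+1})\le R_b(w_i)+\xi_i+\tfrac12\|u_i\|^2,\qquad \xi_i=\langle\nabla R_b(w_i),u_i+\mu\nabla R_b(w_i)\rangle.$$

The $\xi_i$ are martingale differences with $\mathbb E\xi_i^2\le\mathbb E\|u_i\|^2$. By (2) and (3),

$$S:=\sum_{i<T}\mathbb E\|u_i\|^2\le\frac{4\mu^2tT\epsilon}\beta\le\frac{8\mu tA^2}\beta=\frac{\nu^2}4.$$

Therefore $\mathbb E(R_b(w_i)-R_b(0))_+\le\sqrt S+S/2\le\nu$ for every $i$. □

The factor $A$ cancels when the first and last displayed bounds of Lemma 2 are inserted into (1). This is what allows the classes to touch.

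**Theorem 2.** *Assume (M) and (N). There is $\Pi=\mathrm{poly}(t,1/\beta,1/\Delta,1/\zeta)$ such that, with probability at least $1-\zeta$, the refinement $h'$ of any given classifier $h$ has the following properties.*

1. *$\mathcal R(h')\le\mathcal R(h)+\sum_c\big(t^2\lambda_c^2/2-\lambda_cd_c(h)\big)+\Delta+\Pi\epsilon$.*
2. *For all $K$ and $q$, every $K$-connected group $Q$ of share $q$ satisfies $\min_cQ(h'\ne c)\le\Pi(K+1)\hat\epsilon/q$.*
3. *At most $n=\Pi\gamma^{-4}\log^3(e/\epsilon)$ labels and $n/\epsilon$ instances are used.*

*Proof.* By Markov's inequality, with probability at least $1-\zeta$ all five quantities in Lemma 2 are at most $5/\zeta$ times their bounds. We work on this event and write $g=g_{\bar w}$.

1) By Theorem 1, for $s\le t$,

$$\mathcal L_s(1-\lambda)\le\lambda+t^2\lambda^2/2,\qquad \mathcal L_s(\lambda)\le\mathcal L_s(0)-s\lambda+t^2\lambda^2/2.$$

Applying these on each set $\{h=c\}$ gives

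$$R_b(0)\le\mathcal R(h)+\sum_c\big(t^2\lambda_c^2/2-\lambda_cd_c(h)\big).$$

Next, $R_b(\bar w)\le R_b(0)+\Delta$. Moreover,

$$|\sigma(b+g)-\mathbf 1\{g\ge0\}|\le e^B\sigma(-|g|)\le2e^B\sigma'(g). \tag{4}$$

The losses are $t$-Lipschitz, so $\mathcal R(h')\le R_b(\bar w)+2te^BP[\sigma'(g)]$. The last term is at most $\Pi\epsilon$, because $e^B=1/\Delta$.

2) Use (4) with zero offset, then (1) and $qQ\le P$:

$$\min_cQ(h'\ne c)=\inf_a\mathbb E_Q|\mathbf 1\{g\ge0\}-a|\le\frac{K\|\bar w\|P[m\sigma'(g)]+2P[\sigma'(g)]}q.$$

The claim follows from Lemma 2 and $\Lambda\le(B+1)\log(e/\epsilon)$.

3) We have $T\le1024\,t\Lambda^3/(\beta\nu^2\gamma^4\epsilon)$, and at most $40tT\epsilon/(\beta\zeta)$ labels are read. □

A refined classifier is therefore almost entirely right or almost entirely wrong on each connected group. The restarts remove the second possibility for large groups.

**Lemma 3.** *Assume (M) and (N). For some $\Pi=\mathrm{poly}(t,1/\beta,1/\delta,1/\zeta)$, the following holds with probability at least $1-\zeta$. Restarted training and its output $h$ satisfy properties 2) and 3) of Theorem 2. If $\epsilon\le1/\Pi$, then also $d_+(h),d_-(h)\le\delta$.*

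*Proof.* By Hoeffding's inequality, each estimate needs $O(t^2\delta^{-2}\log(N/\zeta))$ labels. With probability at least $1-\zeta$, every estimate and refinement succeeds. The output is constant or comes from a refinement, which gives 2). Summing over rounds gives 3).

A round that does not stop has $d_c\ge\delta/2$ and $d_{-c}\ge-1$. The corresponding summands in Theorem 2 are at most $-8\Delta$ and $2\Delta$. For $\epsilon\le1/\Pi$ with $\Pi$ large enough, the remaining terms total at most $2\Delta$. Each refinement then lowers $\mathcal R$ by at least $4\Delta$. Since $0\le\mathcal R\le t$, the stopping test is met within $N$ rounds, and it implies $d_\pm\le\delta$. □

**Theorem 3.** *Let $t\ge1$. Assume (M) and $\eta(x)\le(1-\beta)/(t+1)$ for all $x$. Run restarted training with $t_+=t_-=t$ and $\delta=\beta/(2t)$. There is $\Pi=\mathrm{poly}(t,1/\beta,1/\zeta)$ such that, with probability at least $1-\zeta$,*

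$$Q(h\ne y)\le\Pi\,(K+1)\,\epsilon\log(e/\epsilon)$$

*simultaneously for all $K$ and all $K$-connected groups $Q$ of share $1/t$. On the same event, training uses at most $n=\Pi\gamma^{-4}\log^3(e/\epsilon)$ labels and $n/\epsilon$ instances.*

*Proof.* The counts come from Lemma 3. For the error bound we may assume that $\epsilon$ is small enough for that lemma, since otherwise the bound exceeds one after enlarging $\Pi$.

Let $Q$ have clean label $c$, and put $\xi=\min_{c'}Q(h\ne c')$. If the minimum is attained at $c$, then $Q(h\ne y)=\xi$. Otherwise $Q(h=-c)=1-\xi$. Since $(t+1)(1-\eta(x))\ge t+\beta$,

$$\frac\beta{2t}\ge d_{-c}(h)=(t+1)\Pr(h=-c,\tilde y=c)-P(h=-c)\ge\frac{(t+\beta)(1-\xi)}t-1\ge\frac\beta t-2\xi.$$

This forces $\xi\ge\beta/(4t)$. In both cases $Q(h\ne y)\le4t\xi/\beta$, and Lemma 3 bounds $\xi$. □

Each instance costs $O(d+t)$ operations once its features are computed. If $P$ is a mixture of such groups, the same bound holds for the overall clean error.

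Some structure is necessary for the label bound. Take about $1/(2\epsilon)$ equally likely orthogonal points with a common bias coordinate, exactly one of them positive. The margin is constant and there is no noise, but error $\epsilon$ requires $\Omega(1/\epsilon)$ labels.

At order one, (N) allows every noise bound below $1/2$. Refinement then amplifies any initial advantage.

**Corollary 1.** *Assume (M) and $\eta(x)\le(1-\beta)/2$, and let both class-conditional distributions be $K$-connected. Suppose the noisy error of $h$ is at least $\kappa>0$ below that of both constant classifiers. With probability at least $1-\zeta$, one refinement at order one with $\lambda_\pm=\Delta=\kappa/8$ has clean error at most $\mathrm{poly}(1/\beta,1/\kappa,1/\zeta)(K+1)\hat\epsilon$.*

*Proof.* Here $\mathcal R$ is the noisy error and $d_++d_-\ge-1$. Theorem 2 gives $\mathcal R(h')\le\mathcal R(h)+3\kappa/8+\Pi\epsilon$. It also shows that $h'$ differs from one of $y,-y,+1,-1$ on mass at most $\xi=2\Pi(K+1)\hat\epsilon$.

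The last three classifiers have noisy error at least $\mathcal R(h)+\kappa$, since $\mathcal R(-y)\ge1/2$. They are excluded when $\Pi\epsilon+\xi<5\kappa/8$. Otherwise the claimed bound is trivial. □

For many classes, the orders can be read off from the number of classes.

**Corollary 2.** *Consider $k\ge2$ equally likely classes. Suppose each one-versus-rest problem satisfies (M), and every class is $K$-connected in each of these problems. At every instance, let each wrong label have probability at most $(1-\beta)/(2k-1)$. Train one classifier per class with*

$$t_+=2k-2,\qquad t_-=\frac k{k-1},\qquad\delta=\frac\beta{2k^2},$$

*and predict a class whose classifier is positive, if there is one. With probability at least $1-\zeta$, the overall clean error and the counts obey the bounds of Theorem 3 with $\Pi=\mathrm{poly}(k,1/\beta,1/\zeta)$.*

*Proof.* Condition (N) holds in each binary problem, because $1+t_+=(k-1)(1+t_-)=2k-1$. Apply Lemma 3 to the classifier $h$ of class $j$, with failure probability $\zeta/k$. As before, assume that $\epsilon$ is small. Then $h$ is constant on each class up to a fraction $\xi=k\Pi(K+1)\hat\epsilon$.

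If that constant is wrong on class $j$, then

$$d_-\ge(1-\xi)\Big(1+\frac{\beta(k-1)}k\Big)-1\ge\frac\beta2-2\xi.$$

Next, $d_+$ is the integral of $(1+t_-)\Pr(\tilde y\ne j\mid x)-1$ over $\{h=+1\}$. The integrand is at least $-1$ on class $j$ and at least $1+\beta/(k-1)$ elsewhere. If the constant is wrong on another class, it follows that $d_+\ge\beta/k^2-\xi$.

Either case forces $\xi\ge\beta/(2k^2)$. So $h$ has error at most $2k^2\xi/\beta$ on every class. A union bound over $j$ finishes the proof. □

## 4 Lower Bounds

### 4.1 Statistical Query Settings

An SQ algorithm [Kearns, 1998] submits functions $F(x,\tilde y)\in[-1,1]$ and receives their expectations within a tolerance $\tau$. It may use any model and any loss.

Our procedure also has a polynomial SQ version. The deficits are expectations, and the proof of Lemma 2 applies to full gradient steps. Estimating each gradient coordinate to a sufficiently small inverse-polynomial tolerance changes only the constants in that proof.

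### 4.2 Hardness above the Threshold

**Theorem 4.** *Fix $t\ge2$ and $\eta\in(1/(t+1),1/2)$. There are constants $c,C>0$ such that, for all large $n$, there are a feature map and a family of problems with the following properties.*

1. *The margin is hard, $\eta(x)\le\eta$, and the two classes are $K$-connected with masses $1/t$ and $1-1/t$.*
2. *The parameters $d$, $1/\gamma$ and $K$ are at most $n^{Cn}$.*
3. *For every SQ algorithm making at most $e^{cn^2}$ queries of tolerance $e^{-cn^2}$, some problem in the family and some valid oracle force clean error at least $(1-2\eta)/(2t)$ with probability $1-o(1)$.*

The bound $e^{cn^2}$ exceeds every polynomial in $n^{Cn}$. The idea is to make the positive class a comb in a hidden plane, and to use the noise to cancel all its low frequencies.

*Proof.* Constants may depend on $t$ and $\eta$. Write $\mathcal N$ for the standard Gaussian measure.

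Choose $r\in(1/(t+1),\eta)$, so that $1/t<r/(1-r)<1$. Choose

$$0<q_1<1/t<q_2<r/(1-r),$$

and $L\ge1$ such that $S=[-L,L]^2$ satisfies $q_2\mathcal N(S)>1/t$. Let $\theta<1/8$ be a small positive constant, and put $\ell=L/n$ and $\omega=\theta/\ell$. All estimates below are uniform in a parameter $q\in[q_1,q_2]$.

**Step 1: the planar classes.** Let $J=\bigcup_{j=-n}^{n-1}[j\ell,(j+\frac12)\ell]$. The comb $C_+$ is the union of the teeth $J\times[-L,L]$ and the spine $[-L,L]\times[-L,-L+\ell]$. Let $C_-$ be the set of points at sup-distance at least $\theta\ell$ from $C_+$, and let $G$ be the remaining gap.

Put $r_+=r$ and $r_-=1-r$. For each noisy label $s$, define a provisional density

$$a_s=\begin{cases}2qr_{-s}&\text{on }C_+,\\ 2r_s-2qr_{-s}&\text{on }C_-\cap S,\\ r_s&\text{on }C_-\setminus S,\\ 0&\text{on }G.\end{cases}$$

Off $G$, these values lie between two positive constants. On $C_y$, the flip probability $a_{-y}/(a_++a_-)$ is at most $r$.

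**Step 2: removing low frequencies.** Fix a real Schwartz function $\chi$ whose Fourier transform equals one on the unit disc. Let $\mathcal S$ be convolution with $\omega^2\chi(\omega\,\cdot)$.

Let $G'$ be the union of $G$ and the spine. It is covered by two horizontal strips of width $4\ell$, together with vertical strips of period $\ell/2$ and relative width $4\theta$. We have $\omega\ell=\theta$ and $|\chi(u)|=O((1+u_1^2)^{-1}(1+u_2^2)^{-1})$. Hence

$$\|\mathcal Sv\|_\infty=O(\theta)\|v\|_\infty\quad\text{for every $v$ supported on }G'. \tag{5}$$

Off $G'$, the function $v_s=a_s-r_s$ agrees with the square wave

$$(2qr_{-s}-r_s)\big(2\cdot\mathbf 1_J(u_1)-1\big)\mathbf 1_S(u).$$

This wave has a compactly supported antiderivative in $u_1$ of size at most $\ell$. Integration by parts bounds its image under $\mathcal S$ by $O(\ell\omega)$. With (5), we get $\|\mathcal Sv_s\|_\infty=O(\theta)$.

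For small $\theta$, (5) shows that $\xi\mapsto\mathbf 1_G\,\mathcal S(v_s+\xi)$ is a contraction on bounded functions supported on $G$. Its fixed point $\xi_s$ has sup norm $O(\theta)$. Define

$$e_s=(I-\mathcal S)(v_s+\xi_s),\qquad\rho_s=r_s+e_s.$$

Then $\rho_s=0$ on $G$ and $\rho_s=a_s+O(\theta)$ elsewhere. For small $\theta$, the densities $\rho_s$ still lie between two positive constants off $G$, and their flip probabilities are at most $\eta$. Also $\|e_s\|_1+\|e_s\|_\infty=O(1)$, and the Fourier transform of $e_s$ vanishes on the disc of radius $\omega$.

**Step 3: hiding the plane.** Let $V$ be a $2\times n^2$ matrix with orthonormal rows. Define a law $\mathcal D_V$ of $(x,\tilde y)$ whose density with respect to $\mathcal N$ is proportional to

$$\rho_{\tilde y}(Vx)\,\mathbf 1\{\|x\|\le2n\}.$$

The clean label is $y$ when $Vx\in C_y$. Let $\mathcal D_0$ have density $r_{\tilde y}$, so that its label is independent of $x$.

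Suppose $\|VV'^\top\|\le1/2$. For Gaussian $x$, the vector $(Vx,V'x)$ then has covariance at least $I/2$. Fourier inversion of Gaussian densities bounds both $|\mathbb E_{\mathcal N}e_s(Vx)|$ and $|\mathbb E_{\mathcal N}e_s(Vx)e_s(V'x)|$ by

$$O(1)\int_{\|z\|\ge\omega}e^{-\|z\|^2/4}\,dz=e^{-\Omega(n^2)}, \tag{6}$$

where the integral is over $\mathbb R^2$ or $\mathbb R^4$. The ball has Gaussian measure $1-e^{-\Omega(n^2)}$. Thus, for $|F|\le1$,

$$\mathbb E_{\mathcal D_V}F-\mathbb E_{\mathcal D_0}F=\sum_s\mathbb E_{\mathcal N}[F(x,s)e_s(Vx)]\pm e^{-\Omega(n^2)}. \tag{7}$$

The positive class has mass $q\mathcal N(S)+O(\theta)+o(1)$. This mass does not depend on $V$. It is continuous in $q$, because $\rho_s$ is affine in $q$. For small $\theta$ and large $n$, we can therefore choose $q$ so that it equals $1/t$.

**Step 4: the margin.** There is an $O(n)$-Lipschitz function with values in $[-3,3]$ that equals $\pm3$ on $C_\pm$. Jackson's theorem approximates an $H$-Lipschitz function on a fixed square within $O(H/j)$ by a polynomial of degree $j$. So some $p_0$ of degree $j=O(n)$ approximates this function within one on $4S$.

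Expansion in Chebyshev polynomials shows that the absolute coefficients of $p_0(4L\,\cdot)$ sum to at most $C_0^j$, for an absolute constant $C_0\ge1$. Hence $|p_0(u)|\le C_0^j(\|u\|/4L)^j$ outside $4S$. Take an even $j'=O(n)$ with $j'\ge j$ and $2^{j'}\ge2C_0^j$, and put

$$p(u)=p_0(u)-(\|u\|/2L)^{j'}.$$

Then $p\ge1$ on $C_+$ and $p\le-1$ on all of $C_-$. Its absolute coefficients sum to $e^{O(n)}$.

Use the feature map $\phi(x)=(1,x)^{\otimes j'}/(1+4n^2)^{j'/2}$. On the ball it satisfies $\|\phi\|\le1$ and $\|\nabla\phi\|\le j'$. Each monomial in $Vx$ of degree at most $j'$ is the inner product of $(1,x)^{\otimes j'}$ with a unit tensor. So $p(Vx)=\langle W,\phi(x)\rangle$ with $\|W\|=n^{O(n)}$. This gives $d,1/\gamma\le n^{O(n)}$.

**Step 5: connectivity.** The set $C_+$ consists of teeth and a spine. The set $C_-$ consists of four half-planes, a quadrant and the upward half-strips between the teeth. Each class is therefore a union of $O(n)$ convex subsets of the ball. Any two of these are joined by a chain in which consecutive sets overlap in Gaussian measure $\Omega(n^{-2})$.

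A standard Gaussian conditioned on a convex set satisfies $\inf_a\mathbb E|F-a|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F\|$ [Bakry and Ledoux, 1996]. Let $U=\int_{\rm class}\|\nabla F\|\,d\mathcal N$. Each convex piece $i$ then has a constant $\alpha_i$ with $\int_{\text{piece }i}|F-\alpha_i|\,d\mathcal N\le2U$.

The constants of consecutive pieces differ by $O(n^2U)$. Summing along chains and over pieces gives

$$\int_{\rm class}|F-\alpha_1|\,d\mathcal N=O(n^4U).$$

The class density with respect to $\mathcal N$ lies between two positive constants. Lemma 1 now gives $K\le n^{O(n)}$.

**Step 6: counting queries.** The inner product of independent random unit vectors in $\mathbb R^{n^2}$ exceeds $1/4$ in absolute value with probability at most $2e^{-n^2/32}$. By a union bound, for small $c_1>0$ there are $M=\lceil e^{c_1n^2}\rceil$ matrices $V$ with $\|VV'^\top\|\le1/2$ for all distinct pairs.

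For small enough $c_1$, (6) shows that the Gram matrix of their functions $e_s(Vx)$ has operator norm $O(1)$. Hence every query satisfies

$$\sum_V\big(\mathbb E_{\mathcal N}[F(x,s)e_s(Vx)]\big)^2=O(1).$$

Take $\tau=e^{-cn^2}$ with $c<c_1/3$ sufficiently small. By (7), a query separates $\mathcal D_V$ from $\mathcal D_0$ by more than $\tau$ for only $O(\tau^{-2})$ matrices.

Let the oracle answer from $\mathcal D_0$ whenever that answer is valid, extending functions arbitrarily outside the ball. Fix the algorithm's random bits, and let $h$ be its output when all answers come from $\mathcal D_0$. Append the two queries $\mathbf 1\{h\ne\tilde y\}$ and $\mathbf 1\{\tilde y=+1\}$. All answers are valid for all but $o(M)$ matrices.

Under $\mathcal D_0$, every classifier has noisy error at least $r$. For each remaining $V$, it follows that $\Pr(h\ne\tilde y)\ge r-\tau$. On the other hand,

$$\Pr(y\ne\tilde y)=\Pr(\tilde y=+1)-P\big[(1-2\eta(x))\mathbf 1\{y=+1\}\big]\le r+\tau-\frac{1-2\eta}t.$$

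Therefore $P(h\ne y)\ge(1-2\eta)/t-2\tau$. Averaging over the random bits proves 3). □

### 4.3 Parametric Analysis

For groups of share $1/t$, order $t$ reaches the threshold. Smaller and larger orders fail in different ways, and MAE and CCE are the extreme cases.

**Theorem 5.** *Fix $t\ge2$ and an order $s\in[1,\infty]$ with $s\ne t$, used for both labels. There is a problem with a hard margin, two connected classes of mass at least $1/t$, and a noise bound below $1/(t+1)$, for which the following holds.*

1. *If $s<t$, gradient descent on $R_b$ from $w=0$ misclassifies the whole positive class after every step. This holds for all positive step sizes and every constant offset $b\le0$.*
2. *If $s>t$, then $R_0$ has a minimizer, and every minimizer has positive clean error.*

*Proof.* 1) Put a noiseless negative atom of mass $1-1/t$ at $\phi_-=(1,1)/2$. Put a positive atom of mass $1/t$ and flip probability $\eta$ at $\phi_+=(1,1+\theta)/2$. Because $s<t$, we can choose $\eta$ just below $1/(t+1)$ and a small $\theta>0$ with

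$$(1+\theta)\big(s(1-\eta)-\eta\big)<t-1.$$

If $w\le0$ coordinatewise, the logits satisfy $f_+\le f_-\le0$, so $\sigma'(f_+)\le\sigma'(f_-)$. Theorem 1 then gives, coordinatewise,

$$-\nabla R_b(w)\le\frac{\sigma'(f_-)}t\Big[(1+\theta)\big(s(1-\eta)-\eta\big)-(t-1)\Big]\phi_-<0.$$

By induction, $f_+<0$ after every step.

2) Use uniform noise $\eta\in(1/(s+1),1/(t+1))$, balanced classes and $\phi(x)=(1,x)/2$. The negative class is an atom at $-1$. The positive class is an atom at $1$ with weight $1-\theta$, and is otherwise uniform on $[-1/2,1]$. It is connected by Lemma 1, since $\mathbb E|F-F(1)|\le\frac32\mathbb E|F'|$.

The function $(1-\eta)\mathcal L_s(p)+\eta\mathcal L_s(1-p)$ is strictly convex. As $s\eta>1-\eta$, its minimizer is $\sigma(z^*)$ for some $z^*\in(0,\infty)$. The logit $f(x)=z^*x$ has risk within $O(\theta)$ of this minimum value. Every affine logit that does at least as well must therefore have $f(\pm1)\to\pm z^*$ as $\theta\to0$. For small $\theta$, a minimizer thus exists, and every minimizer is negative on $[-1/2,-1/4]$. □

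## 5 Conclusion

For linearly separable data with a margin, the order of Taylor cross entropy sets the size of the groups that training can protect. Order $t$ learns every connected group of share $1/t$ under instance-dependent noise below $1/(t+1)$, and with a hard margin it needs only polylogarithmically many labels. For $t\ge2$, no efficient SQ algorithm tolerates a larger noise bound.

The analysis uses fixed features and fresh examples, and the lower bound is confined to the SQ model. The multiclass result needs one-versus-rest separability, and we have shown its threshold to be sharp only for $k=2$. Jointly trained softmax outputs and learned features remain open.

## References

[Adhikari and Zeng, 2026] R. Adhikari and S. Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. *arXiv:2605.18662*, 2026.

[Awasthi *et al.*, 2015] P. Awasthi, M.-F. Balcan, N. Haghtalab, and R. Urner. Efficient learning of linear separators under bounded noise. In *COLT*, 2015.

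[Bakry and Ledoux, 1996] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

[Chandrasekaran *et al.*, 2024] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

[Chen *et al.*, 2020] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. *arXiv:2006.04787*, 2020.

[Diakonikolas and Kane, 2022] I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *COLT*, 2022.

[Diakonikolas *et al.*, 2017] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

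[Diakonikolas *et al.*, 2019] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

[Diakonikolas *et al.*, 2020] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. In *COLT*, 2020.

[Diakonikolas *et al.*, 2022] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. In *STOC*, 2022.

[Feng *et al.*, 2020] L. Feng, S. Shu, Z. Lin, F. Lv, L. Li, and B. An. Can cross entropy loss be robust to label noise? In *IJCAI*, 2020.

[Fradelizi, 1997] M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69, 1997.

[Ghosh *et al.*, 2017] A. Ghosh, H. Kumar, and P. S. Sastry. Robust loss functions under label noise for deep neural networks. In *AAAI*, 2017.

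[Kearns, 1998] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

[Long and Servedio, 2010] P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

[Malach and Shalev-Shwartz, 2017] E. Malach and S. Shalev-Shwartz. Decoupling "when to update" from "how to update". In *NeurIPS*, 2017.

[Menon *et al.*, 2020] A. K. Menon, A. S. Rawat, S. Reddi, and S. Kumar. Can gradient clipping mitigate label noise? In *ICLR*, 2020.

[Mussmann and Liang, 2018] S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In *NeurIPS*, 2018.

[Nasser and Tiegel, 2022] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In *COLT*, 2022.

[Seung *et al.*, 1992] H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. In *COLT*, 1992.

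[Tajwar *et al.*, 2026] F. Tajwar et al. Maximum likelihood reinforcement learning. *arXiv preprint*, 2026.

[Talwar, 2020] K. Talwar. On the error resistance of hinge loss minimization. In *NeurIPS*, 2020.

[Wei *et al.*, 2021] C. Wei, K. Shen, Y. Chen, and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. In *ICLR*, 2021.

[Yu *et al.*, 2019] X. Yu, B. Han, J. Yao, G. Niu, I. Tsang, and M. Sugiyama. How does disagreement help generalization against label corruption? In *ICML*, 2019.

[Zhang and Sabuncu, 2018] Z. Zhang and M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. In *NeurIPS*, 2018.

[Zhou *et al.*, 2021] X. Zhou, X. Liu, J. Jiang, X. Gao, and X. Ji. Asymmetric loss functions for learning with noisy labels. In *ICML*, 2021.
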